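# Existence, exactness, and optimal smoothness of constraint dissolving mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint dissolving methods treat the constraints $G(x)\in C$, $x\in D$ by composing the objective with a smooth mapping of $x$ and a slack variable. The known general constructions need projective mappings for $C$ and $D$, which even simple semialgebraic convex sets lack. We ask which constraint systems admit a constraint dissolving mapping at all, and how smooth it can be. Existence is equivalent to a stable form of nondegeneracy, and also to the existence of a continuous linear formula for the Lagrange multipliers. If this formula is Hölder continuous with exponent above $1/2$, the mapping can be chosen so that the penalty is exact; exponent $1/2$ does not suffice. For data definable in any o-minimal structure, an exact mapping exists for almost every right-hand side. For smooth semialgebraic $G$ and semialgebraic sets, it can be chosen of class $C^{1,1}$. This is optimal: an open set of $5\times5$ copositive completion problems admits no twice differentiable constraint dissolving mapping.

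## 1 Introduction

We study the problem
$$\min_x\ f(x)\quad\text{s.t.}\quad G(x)\in C,\ x\in D. \tag{P}$$
Throughout, $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are of class $C^1$, the sets $C$ and $D$ are nonempty and closed, and $C$ is convex.

Constraint dissolving was developed for equality constraints by Xiao, Liu, and Toh [21]. It was extended to equality constraints over convex sets in [22], and over nonconvex sets in [7, 19, 23]. Liu, Shen, and Jia [8] treat (P) by introducing a slack variable $s$ and a mapping $\mathcal A=(\mathcal A_x,\mathcal A_s)$ of both variables, which leads to
$$\min_{x\in D,\ s\in C}\ h_\beta(x,s):=f(\mathcal A_x(x,s))+\frac\beta2\|G(x)-s\|^2. \tag{Q}$$
Their stationarity theory takes $\mathcal A$ as given and assumes only a weak constraint qualification, AM-regularity. Their construction of $\mathcal A$, like the general constructions in [7, 22, 23], requires more. Besides nondegeneracy, it needs a *projective mapping* for each set, that is, a sufficiently regular field of positive semidefinite matrices whose null spaces are the spans of the normal cones. Such fields have been found set by set. Example 4.1 of [8] shows that the explicit formula can break down under AM-regularity, but does not decide whether another mapping would work.

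This raises the question of when a constraint dissolving mapping exists, and how good it can be. Our answer has three parts.

- **Existence and exactness.** A mapping exists if and only if a stable version of nondegeneracy holds, or equivalently, the multipliers are given by a continuous field of linear maps (Theorem 2.9). A Hölder field with exponent greater than $1/2$ yields an exact penalty, and this threshold is sharp (Theorem 3.2 and Example 3.4). For comparison, the exactness theory in [22] concerns convex sets and $C^{1,1}$ mappings, and that in [19] concerns bounded-rank matrices.
- **Generic existence.** If $G$, $C$, and $D$ are definable in an o-minimal structure, then the system $G(x)-b\in C$, $x\in D$ has an exact constraint dissolving mapping for every $b$ outside a closed null set. In polynomially bounded structures, the mapping can be chosen $C^{1,1}$ whenever $G$ is (Theorem 4.3). No projective mapping is needed. Generic nondegeneracy for semialgebraic data is known [22, Proposition 2.17], but nondegeneracy does not imply existence (Example 2.11).
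- **Optimal smoothness.** The $C^{1,1}$ conclusion fails in every o-minimal structure that is not polynomially bounded (Proposition 5.2). It cannot be improved to $C^2$, even when $G$ is affine, $D$ is the whole space, and $C$ is the copositive cone (Theorem 5.3).

Several ideas come from elsewhere. Multiplier formulas go back to Fletcher [4], and polynomial ones were studied by Nie [15]. The closure used to define stable nondegeneracy is Glaeser's [5]. Lipschitz vector fields tangent to polynomially bounded definable sets are the subject of Lipschitz stratification theory [6, 13, 14, 16], and the Lipschitz case of Proposition 4.2 is a version of that phenomenon. Our proof uses the finiteness principle of Fefferman and Shvartsman [3], and it also covers structures in which Lipschitz stratifications fail to exist. See [17] for other work on Lipschitz selections in the definable setting.

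Section 2 collects the tools and characterizes existence. Section 3 constructs exact mappings, and Section 4 treats definable data. Section 5 establishes the limits on smoothness, and Section 6 concludes.

## 2 Preliminaries

Section 2.1 states the results we quote. Section 2.2 relates constraint dissolving mappings to multiplier formulas, and Section 2.3 derives the existence criterion.

### 2.1 Materials for variational analysis and definable sets

We write $\nabla G$ for the Jacobian and $\mathcal N_D^{\lim}$ for the limiting normal cone [18]. For the convex set $C$, this is the usual normal cone $\mathcal N_C$. The class $C^{1,1}$ consists of mappings with locally Lipschitz Jacobian. Set
$$K:=D\times C,\qquad H(x,s):=G(x)-s,$$
$$\mathcal F:=\{x\in D:G(x)\in C\},\qquad \mathcal F_s:=\{w\in K:H(w)=0\}.$$
Then $\mathcal N_K^{\lim}(x,s)=\mathcal N_D^{\lim}(x)\times\mathcal N_C(s)$. A point $x\in\mathcal F$ is *M-stationary* for (P) if
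$$0\in\nabla f(x)+\nabla G(x)^\top\mathcal N_C(G(x))+\mathcal N_D^{\lim}(x).$$
A point $w\in K$ is M-stationary for (Q) if $0\in\nabla h_\beta(w)+\mathcal N_K^{\lim}(w)$.

We use two selection theorems. By Michael's theorem [10], an inner semicontinuous mapping from a metric space to the nonempty closed convex subsets of $\mathbb R^d$ has a continuous selection through any point of its graph. The second is the following finiteness principle.

**Theorem 2.1** ([3, Theorem 1.1]). *Let a mapping on a metric space have nonempty compact convex values in $\mathbb R^d$. Suppose that, for some $L$, its restriction to every subset of at most $2^d$ points has an $L$-Lipschitz selection. Then the mapping has a Lipschitz selection.*

"Definable" refers to a fixed o-minimal structure on the real field [2]. The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. The semialgebraic and the globally subanalytic sets form such structures. We use the following facts; see [2] for (O1)–(O3).

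**(O1)** Sets described by first-order formulas in definable data are definable. A definable set with empty interior has a closure of measure zero, and is finite if it lies in $\mathbb R$.

**(O2)** Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. A definable function on an open set is $C^1$ off a relatively closed definable null set. A definable set-valued mapping with nonempty values has a definable selection.

**(O3)** A closed definable set $D$ has a finite definable $C^1$ Whitney stratification. For $x\in D$, the cone $\mathcal N_D^{\lim}(x)$ is orthogonal to the tangent space of the stratum through $x$ [1].

**(O4)** Let the structure be polynomially bounded and $\phi:U\times(0,1)\to\mathbb R$ be definable. There are finitely many definable powers $t^{r_i}$ such that, for each $b\in U$, either $\phi(b,t)=0$ for all small $t$, or some $\phi(b,t)/t^{r_i}$ has a finite nonzero limit as $t\downarrow0$ [11, Proposition 5.2].

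**(O5)** If the structure is not polynomially bounded, then the exponential function is definable [12].

### 2.2 Properties of constraint dissolving mappings

A $C^1$ mapping on $K$ is understood to be defined and $C^1$ on an open set containing $K$.

**Definition 2.2** ([8, Definition 2.4]). A mapping $\mathcal A:K\to\mathbb R^{n+m}$ is a *constraint dissolving mapping* if there is a continuous $\mathcal R_{\mathcal A}:K\to\mathbb R^{(n+m)\times(n+m)}$ such that:

(a) $\mathcal A$ is of class $C^1$;

(b) $\mathcal A(w)=w$ on $\mathcal F_s$;

(c) $\nabla\mathcal A(w)^\top\nabla H(w)^\top=0$ on $\mathcal F_s$;

(d) $\mathcal R_{\mathcal A}(w)=0$ on $\mathcal F_s$;

(e) $(\nabla\mathcal A(w)-I-\mathcal R_{\mathcal A}(w))^\top\mathcal N_K^{\lim}(w)=\{0\}$ for all $w\in K$ in a neighborhood of $\mathcal F_s$.

The equation in (e) is preserved under linear combinations of normals and under limits. This motivates the next definition.

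**Definition 2.3.** Consider all mappings with closed graph that assign to each $x\in D$ a linear subspace containing $\mathcal N_D^{\lim}(x)$. Their pointwise intersection, which is again such a mapping, is denoted by $\mathcal S_D$. Define $\mathcal S_C$ likewise. A point $x\in\mathcal F$ is *stably nondegenerate* if
$$\lambda\in\mathcal S_C(G(x)),\quad \nabla G(x)^\top\lambda\in\mathcal S_D(x)\quad\Longrightarrow\quad\lambda=0. \tag{1}$$

It is convenient to replace $s$ by the residual $z=G(x)-s$. Define the closed set
$$\Gamma:=\{(x,z):x\in D,\ G(x)-z\in C\}.$$
For $(x,z)\in\Gamma$, let $\mathcal V(x,z)$ be the possibly empty affine space of matrices $V\in\mathbb R^{n\times m}$ satisfying
$$V^\top\big(\nabla G(x)^\top\lambda+u\big)=\lambda\qquad\forall\,\lambda\in\mathcal N_C(G(x)-z),\ u\in\mathcal N_D^{\lim}(x). \tag{2}$$

**Definition 2.4.** A *multiplier field* is a continuous mapping $V:\mathbb R^{n+m}\to\mathbb R^{n\times m}$ such that $V(x,z)\in\mathcal V(x,z)$ for all $(x,z)\in\Gamma$ in a neighborhood of $\mathcal F\times\{0\}$.

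Thus, for every objective, the multiplier at an M-stationary point $x$ equals $-V(x,0)^\top\nabla f(x)$.

**Lemma 2.5.** *Let $\mathcal A$ be a constraint dissolving mapping and $\bar w=(\bar x,\bar s)\in\mathcal F_s$. Then*
$$\nabla\mathcal A(\bar w)^\top\begin{pmatrix}\nabla G(\bar x)^\top\lambda+u\\0\end{pmatrix}=\begin{pmatrix}u\\\lambda\end{pmatrix}\qquad\forall\,u\in\mathcal S_D(\bar x),\ \lambda\in\mathcal S_C(\bar s). \tag{3}$$
*In particular, $\bar x$ is stably nondegenerate and $\nabla_s\mathcal A_x(\bar w)\in\mathcal V(\bar x,0)$.*

*Proof.* Put $B:=\nabla\mathcal A-I-\mathcal R_{\mathcal A}$, and let (e) hold within distance $\omega$ of $\bar w$. To each $x\in D$ with $\|x-\bar x\|<\omega$, assign the subspace $\{u:B(x,\bar s)^\top(u,0)=0\}$. To every other point of $D$, assign $\mathbb R^n$. This mapping has closed graph and contains $\mathcal N_D^{\lim}$, so it contains $\mathcal S_D$. The same argument applies to $C$. By (d),
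$$\nabla\mathcal A(\bar w)^\top(u,\lambda)=(u,\lambda)\quad\text{on }\mathcal S_D(\bar x)\times\mathcal S_C(\bar s).$$
By (c), $\nabla\mathcal A(\bar w)^\top(\nabla G(\bar x)^\top\lambda,-\lambda)=0$. Adding the two identities gives (3). The choice $u=-\nabla G(\bar x)^\top\lambda$ gives (1), and the second block of (3) gives (2). ∎

Multiplier fields can be built locally.

**Lemma 2.6.** *Suppose that each point of $\mathcal F\times\{0\}$ is the center of a closed ball on whose intersection with $\Gamma$ the mapping $\mathcal V$ has a continuous selection. Then a multiplier field exists. If these selections are $\gamma$-Hölder, where $0<\gamma\le1$, the field can be chosen locally $\gamma$-Hölder.*

*Proof.* Extend each selection to $\mathbb R^{n+m}$ by Tietze's theorem, or by McShane's theorem in the Hölder case. Take a smooth partition of unity subordinate to the open balls and the complement of $\mathcal F\times\{0\}$. Use it to combine the extensions, with the zero matrix assigned to that complement. Near $\mathcal F\times\{0\}$ only the balls contribute, and the values of $\mathcal V$ are convex. ∎

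The natural correction $x-V(x,z)z$ need not be differentiable. We therefore use the classical device of mollifying at a variable scale. Fix a smooth probability density $\rho$ supported in the unit ball of $\mathbb R^{n+m}$. For $q\in[1,2)$, set
$$W(x,z):=\int V\big((x,z)+\|z\|^q\theta\big)\rho(\theta)\,d\theta,\qquad Z(x,z):=W(x,z)z. \tag{4}$$

**Lemma 2.7.** *Let $V$ be continuous, and locally $(1/q)$-Hölder if $q>1$.*

(i) *$Z$ is of class $C^1$, and $\nabla Z(x,0)=[\,0\ \ V(x,0)\,]$.*

(ii) *If $V$ is locally $(1/q)$-Hölder, then $W-V=O(\|z\|)$ and $\nabla_xZ=O(\|z\|^{2-q})$ uniformly on bounded sets.*

(iii) *If $q=1$ and $V$ is locally Lipschitz, then $Z$ is of class $C^{1,1}$.*

The proof is a standard computation and is given in Appendix A.

**Proposition 2.8.** *Let $V$ be a multiplier field, and let $a:\mathbb R^{n+m}\to\mathbb R^n$ be a $C^1$ mapping with*
$$a(x,0)=x,\qquad\nabla_za(x,0)=-V(x,0)\qquad\forall\,x\in\mathbb R^n. \tag{5}$$
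*Then*
$$\mathcal A_x(x,s):=a(x,H(x,s)),\qquad\mathcal A_s(x,s):=G(\mathcal A_x(x,s)) \tag{6}$$
*defines a constraint dissolving mapping. If $a$ and $G$ are $C^{1,1}$ and $V$ is locally Lipschitz, then $\mathcal A$ is $C^{1,1}$ and $\mathcal R_{\mathcal A}$ can be chosen locally Lipschitz.*

*Proof.* Conditions (a) and (b) are immediate. Condition (c) follows by differentiating $H\circ\mathcal A=0$. For $w=(x,s)$, define
$$J(w):=\begin{pmatrix}V(x,H(w))\\ \nabla G(x)V(x,H(w))-I\end{pmatrix}.$$
Direct multiplication and (2) give
$$\nabla H(w)J(w)=I,\qquad J(w)^\top\mathcal N_K^{\lim}(w)=\{0\}\qquad\text{for }w\in K\text{ near }\mathcal F_s. \tag{7}$$
Where $H(w)=0$, the chain rule and (5) yield
$$\nabla\mathcal A(w)=\begin{pmatrix}I\\\nabla G(x)\end{pmatrix}\Big([\,I\ \ 0\,]-V(x,0)\nabla H(w)\Big)=I-J(w)\nabla H(w).$$
Hence $\mathcal R_{\mathcal A}:=\nabla\mathcal A-I+J\nabla H$ satisfies (d), and (7) gives (e). The regularity claims follow from the formulas. ∎

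### 2.3 Relationship between existence and nondegeneracy

**Theorem 2.9.** *The following are equivalent:*

(i) *a constraint dissolving mapping exists;*

(ii) *every feasible point is stably nondegenerate;*

(iii) *a multiplier field exists.*

*Proof.* Lemma 2.5 gives (i)⇒(ii). For (iii)⇒(i), take $q=1$ in (4). By Lemma 2.7(i), Proposition 2.8 applies to $a(x,z):=x-Z(x,z)$.

Assume (ii). We first check that $x\mapsto\mathcal S_D(x)^\perp$ is inner semicontinuous on $D$. Let $x^k\to x$ and $v\perp\mathcal S_D(x)$, and let $v^k$ be the projection of $v$ onto $\mathcal S_D(x^k)$. Every cluster point of the bounded sequence $\{v^k\}$ lies in $\mathcal S_D(x)$. Hence $\|v^k\|^2=\langle v,v^k\rangle\to0$, as required. The same holds for $C$.

Fix $\bar x\in\mathcal F$ and put $\bar s:=G(\bar x)$. Taking orthogonal complements in (1) gives
$$\nabla G(\bar x)\mathcal S_D(\bar x)^\perp+\mathcal S_C(\bar s)^\perp=\mathbb R^m.$$
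Michael's theorem therefore provides continuous mappings $P_D:D\to\mathbb R^{n\times m}$ and $P_C:C\to\mathbb R^{m\times m}$, with columns in $\mathcal S_D^\perp$ and $\mathcal S_C^\perp$, such that
$$M(x,z):=\nabla G(x)P_D(x)+P_C(G(x)-z)$$
equals $I$ at $(\bar x,0)$. For $\lambda$ and $u$ as in (2), we have $P_D(x)^\top(\nabla G(x)^\top\lambda+u)=M(x,z)^\top\lambda$. Thus $P_DM^{-1}$ is a continuous selection of $\mathcal V$ near $(\bar x,0)$, and Lemma 2.6 gives (iii). ∎

**Remark 2.10.** (i) If $D$ has a continuous projective mapping, then $\mathcal S_D=\operatorname{Span}\mathcal N_D^{\lim}$, because the null spaces of a continuous matrix field have closed graph. When this holds for both sets, (1) is the nondegeneracy condition of [8, Assumption 3], imposed only at feasible points. For $D=\mathbb R^n$ and $C=\mathbb R^p_-\times\{0\}$, existence is thus equivalent to linear independence of the active gradients at every feasible point. In particular, [8, Example 4.1] admits no constraint dissolving mapping.

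(ii) Existence already implies AM-regularity. Indeed, let $(x^k,z^k)\to(\bar x,0)$ in $\Gamma$, and suppose that $\xi^k=\nabla G(x^k)^\top\lambda^k+u^k$ converges, with $\lambda^k,u^k$ as in (2). Then $\lambda^k=V(x^k,z^k)^\top\xi^k$ converges, and so does $u^k$. Hence $\lim\xi^k\in\nabla G(\bar x)^\top\mathcal N_C(G(\bar x))+\mathcal N_D^{\lim}(\bar x)$, which is the defining property. Consequently, [8, Theorem 2.12] applies to every constraint dissolving mapping: a point $x\in\mathcal F$ is M-stationary for (P) if and only if $(x,G(x))$ is M-stationary for (Q).

Ordinary nondegeneracy is not sufficient for existence.

**Example 2.11.** Let $D=\mathbb R$, $G(x)=(0,0,x)$, and $C=\{s\in\mathbb R^3:s_3\ge s_1^2,\ s_3\ge s_2^2\}$. The only feasible point mapped to the boundary of $C$ is $0$. It is nondegenerate, since $\operatorname{Span}\mathcal N_C(0)=\mathbb Re_3$. At $(t,t,t^2)$ with $t\ne0$, however, the span of the normals $(2t,0,-1)$ and $(0,2t,-1)$ contains $\lambda=(1,-1,0)$. Hence $\lambda\in\mathcal S_C(0)$, and (1) fails. So there is no constraint dissolving mapping, and $C$ has no continuous projective mapping.

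## 3 Exact constraint dissolving mappings

Remark 2.10(ii) concerns feasible points only. An exact penalty must also exclude infeasible stationary points near the feasible set.

**Definition 3.1.** A constraint dissolving mapping is *exact* if, for every $C^1$ objective $f$ and every bounded $\Omega\subseteq K$, there are $\delta,\bar\beta>0$ with the following property. For every $\beta\ge\bar\beta$, each M-stationary point $w\in\Omega$ of (Q) with $\|H(w)\|\le\delta$ satisfies $H(w)=0$.

For a Lipschitz multiplier field, one correction step gives exactness. For a Hölder field, we follow the flow of the mollified field. The derivative of that field is of order $\|z\|^{1-1/\gamma}$, and this bound is integrable along rays precisely when $\gamma>1/2$.

**Theorem 3.2.** *Suppose that a locally $\gamma$-Hölder multiplier field exists for some $\gamma\in(1/2,1]$. Then an exact constraint dissolving mapping exists. For this mapping, every $C^1$ objective, and every bounded $\Omega\subseteq K$, there are $c,\delta,\bar\beta>0$ such that*
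$$\operatorname{dist}\big(0,\nabla h_\beta(w)+\mathcal N_K^{\lim}(w)\big)\ge c\beta\|H(w)\| \tag{8}$$
*whenever $w\in\Omega$, $\|H(w)\|\le\delta$, and $\beta\ge\bar\beta$. If $\gamma=1$ and $G$ is $C^{1,1}$, the mapping can be chosen $C^{1,1}$, with $\mathcal R_{\mathcal A}$ locally Lipschitz.*

*Proof.* We construct a $C^1$ mapping $a$ that satisfies (5) and
$$\nabla_xa(x,z)V(x,z)z+\nabla_za(x,z)z=O(\|z\|^2) \tag{9}$$
as $z\to0$, uniformly for bounded $x$.

*The case $\gamma=1$.* Take $q=1$ and $a:=x-Z$. By Lemma 2.7, $a$ is $C^{1,1}$ and satisfies (5). The matrix $\nabla_xa\,V+\nabla_za$ is locally Lipschitz and vanishes at $z=0$. This gives (9).

*The case $1/2<\gamma<1$.* Take $q=1/\gamma$, and choose $p>1$ with $p(2-q)>1$. For $\sigma>0$, define
$$\Phi(\sigma,y,z):=p\sigma^{p-1}W(y,\sigma^pz)z=\frac p\sigma Z(y,\sigma^pz).$$
Put $\Phi:=0$ for $\sigma\le0$. By Lemma 2.7,
$$\nabla_y\Phi=O(\sigma^{p(2-q)-1}),\qquad\nabla_z\Phi=p\sigma^{p-1}(\nabla_zZ)(y,\sigma^pz),$$
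where the first bound is uniform on bounded sets. Thus $\Phi$ and both partial derivatives are continuous, including at $\sigma=0$.

Let $y(\sigma;x,z)$ solve
$$y'=\Phi(\sigma,y,z),\qquad y(1)=x.$$
By differentiable dependence on initial values and parameters, the set $O$ of pairs $(x,z)$ for which the solution exists on $[0,1]$ is open, and $\tilde a(x,z):=y(0;x,z)$ is $C^1$ on $O$.

For $z=0$, the solution is constant and $\nabla_y\Phi=0$. Hence $(x,0)\in O$ and $\tilde a(x,0)=x$. The variational equation gives
$$\nabla_z\tilde a(x,0)=-\int_0^1p\sigma^{p-1}V(x,0)\,d\sigma=-V(x,0).$$

For $\tau\in(0,1]$, the function $\sigma\mapsto y(\tau\sigma;x,z)$ solves the differential equation with parameter $\tau^pz$. Therefore
$$\tilde a\big(y(\tau;x,z),\tau^pz\big)=\tilde a(x,z).$$
Differentiating at $\tau=1$ gives $\nabla_x\tilde a\,Wz+\nabla_z\tilde a\,z=0$. Since $V-W=O(\|z\|)$, the mapping $\tilde a$ satisfies (9).

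Finally, choose a smooth function $\chi$, supported in $O$ and equal to $1$ near $\mathbb R^n\times\{0\}$. Then $a:=x+\chi\cdot(\tilde a-x)$ is defined everywhere and satisfies (5) and (9).

*The estimate.* In both cases, define $\mathcal A$ by (6). Choose $\delta$ so small that (7) and (9) apply to all $w\in\Omega$ whose residual $z:=H(w)$ satisfies $\|z\|\le\delta$. This is possible because $\overline\Omega$ is compact. Set $\xi:=J(w)z$. Then $\nabla H(w)\xi=z$, and $\nabla\mathcal A_x(w)\xi$ is the left-hand side of (9). For every $\nu\in\mathcal N_K^{\lim}(w)$, we obtain
$$\langle\nabla h_\beta(w)+\nu,\xi\rangle=\langle\nabla f(\mathcal A_x(w)),\nabla\mathcal A_x(w)\xi\rangle+\beta\|z\|^2\ge(\beta-c_1)\|z\|^2.$$
Also $\|\xi\|\le c_2\|z\|$, where $c_1,c_2>0$ do not depend on $w$ or $\beta$. This proves (8) with $\bar\beta=2c_1$ and $c=1/(2c_2)$. Exactness follows, and Proposition 2.8 gives the regularity claim. ∎

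Algorithm 1 of [8] computes points $w^{k+1}\in K$ with $\varepsilon^{k+1}\in\nabla h_{\beta_k}(w^{k+1})+\mathcal N_K^{\lim}(w^{k+1})$. For $k\ge1$, it keeps $\beta_k$ if $\|H(w^{k+1})\|\le\eta\|H(w^k)\|$, where $\eta\in(0,1)$. Otherwise it multiplies $\beta_k$ by a fixed factor greater than one.

**Corollary 3.3.** *Let $\mathcal A$ be the mapping from Theorem 3.2.*

(i) *If $\bar x$ is a local minimizer of (P), then $(\bar x,G(\bar x))$ is a local minimizer of (Q) for all large $\beta$.*

(ii) *If the iterates of the above algorithm are bounded, $H(w^k)\to0$, and $\|\varepsilon^{k+1}\|=O(\|H(w^k)\|)$, then $\beta_k$ is eventually constant.*

*Proof.* (i) Let $\bar x$ minimize $f$ over the points of $\mathcal F$ within distance $2r$. Put $\tilde f(x):=f(x)+\max\{0,\|x-\bar x\|-r\}^2$. Let $w_\beta$ minimize the corresponding function $\tilde h_\beta$ over the compact set
$$\Omega:=\{(x,s)\in K:\|x-\bar x\|\le2r,\ \|H(x,s)\|\le1\}.$$
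Since $\tilde h_\beta(w_\beta)\le f(\bar x)$, every cluster point $(x,s)$ of $w_\beta$ as $\beta\to\infty$ is feasible and has $\tilde f(x)\le f(\bar x)$. This forces $\|x-\bar x\|\le r$. For large $\beta$, the point $w_\beta$ is therefore a local minimizer of $\tilde h_\beta$ on $K$, and it is feasible by exactness. Hence $\tilde h_\beta\ge f(\bar x)$ on $\Omega$. The claim follows because $\tilde h_\beta=h_\beta$ near $(\bar x,G(\bar x))$.

(ii) Otherwise $\beta_k\to\infty$, and (8) gives $\|H(w^{k+1})\|=O(\|H(w^k)\|/\beta_k)$. The test then succeeds for all large $k$, a contradiction. ∎

The exponent $1/2$ in Theorem 3.2 cannot be included, whichever construction is used.

**Example 3.4.** Let $G(x)=x_2$ and $C=\{0\}$. Let $D\subset\mathbb R^2$ be the union of the line $x_1=0$ and the curves
$$x_1=\max\{x_2+c,0\}^2,\qquad c\in\{0,1,\tfrac12,\tfrac13,\dots\}.$$
This set is closed. The field $V:=(2\sqrt{|x_1|},1)^\top$ is tangent to the line and to all these $C^1$ curves. It is therefore orthogonal to the regular normals of $D$ and, by continuity, to the limiting normals. So $V$ is a $1/2$-Hölder multiplier field, and constraint dissolving mappings exist.

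Suppose that one of them is exact, and let $\alpha(x)$ be the first component of $\mathcal A_x(x,0)$. For $t>0$ and $c=1/k$, the set $D$ is a single smooth curve near $(0,t)$ and near $((t+c)^2,t)$. In particular $e_1\in\mathcal N_D^{\lim}(0)$, so (3) gives $\nabla\alpha(0)=e_1$.

Let $\varphi(t)$ denote either $\alpha(0,t)$ or $\alpha((t+c)^2,t)$. For $f(x)=\pm x_1$, the corresponding point is M-stationary for (Q) exactly when $\pm\varphi'(t)+\beta t=0$. Exactness therefore gives $|\varphi'(t)|\le\bar\beta t$ for $0<t\le\delta$, with $\bar\beta$ and $\delta$ independent of $k$. Since $\alpha(0,0)=0$ and $\alpha(c^2,0)=c^2$, integration yields
$$\alpha((t+c)^2,t)-\alpha(0,t)\le c^2+\bar\beta t^2.$$
Fix $\kappa>0$, put $t=\kappa c$, and let $k\to\infty$. By continuity of $\nabla\alpha$, the left-hand side is $(1+\kappa)^2c^2(1+o(1))$. Thus $(1+\kappa)^2\le1+\bar\beta\kappa^2$, which is false for small $\kappa$.

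## 4 Constraint dissolving mappings for definable sets

We now consider the family
$$G(x)-b\in C,\qquad x\in D, \tag{10}$$
with $b\in\mathbb R^m$, and show that Theorem 3.2 applies for almost every $b$. By Theorem 2.1, any obstruction is witnessed by a bounded number of points. If obstructions occurred for an open set of $b$, these points could be chosen definably. Their derivatives with respect to $b$ would then supply the very matrices that were supposed not to exist.

The next lemma controls these derivatives. Part (i) is a standard type of statement in definable stratification theory; compare [9].

**Lemma 4.1.** *Let $U\subseteq\mathbb R^m$ be open and $\phi:U\times(0,1)\to\mathbb R$ be definable. Suppose that $\phi_0(b):=\lim_{t\downarrow0}\phi(b,t)$ is finite for each $b\in U$. For almost every $b\in U$, the function $\phi$ is $C^1$ near $(b,t)$ for all small $t$, and the following hold as $t\downarrow0$:*

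(i) *$\nabla_b\phi(b,t)\to\nabla\phi_0(b)$;*

(ii) *$\nabla_b\phi(b,t)=O(|\phi(b,t)|^{2/3})$;*

(iii) *$\nabla_b\phi(b,t)=O(|\phi(b,t)|)$, if the structure is polynomially bounded.*

*Proof.* By Fubini's theorem and (O1), almost every fiber over $U$ of a definable null subset of $U\times(0,1)$ is finite. Hence:

$(*)$ For almost every $b$, the point $(b,t)$ avoids a given definable null set for all small $t$.

Together with (O2), this proves the differentiability claim.

(i) The function $\phi_0$ is $C^1$ off a relatively closed definable null set. Removing that set and subtracting $\phi_0$, we may assume $\phi_0=0$. Fix a coordinate $j$, a sign, and an integer $k\ge1$. Let $E$ be the definable set of those $b$ for which, for all $t\in(0,1/k)$, the function $\phi$ is $C^1$ near $(b,t)$ and $\pm\partial_{b_j}\phi(b,t)\ge1/k$.

If $E$ contained a segment $[b,b+\ell e_j]$ with $\ell>0$, we would have $|\phi(b+\ell e_j,t)-\phi(b,t)|\ge\ell/k$ for all small $t$. This contradicts $\phi_0=0$. So $E$ has empty interior and is null. By (O2), $\partial_{b_j}\phi(b,t)$ has a limit in $[-\infty,\infty]$ for almost every $b$. Outside the countably many sets $E$, this limit is zero.

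(ii) Apply (i) to the real cube root $\psi$ of $\phi$, and use $\nabla_b\phi=3\psi^2\nabla_b\psi$.

(iii) Partition $U$ into finitely many definable sets according to (O4). Passing to their interiors loses only a null set. Where $\phi(b,t)$ vanishes for small $t$, use (ii). On each other part, (i) applied to $\phi/t^{r_i}$ gives $\nabla_b\phi=O(t^{r_i})=O(|\phi|)$. ∎

**Proposition 4.2.** *Let $G$, $C$, and $D$ be definable. Put $\gamma=1$ if the structure is polynomially bounded, and $\gamma=2/3$ otherwise. For every $b$ outside a closed definable null set, the system (10) has a locally $\gamma$-Hölder multiplier field.*

*Proof.* The objects $\Gamma$ and $\mathcal V$ are definable. Those associated with (10) are obtained from them by translating $z$ by $b$. Put $k:=2^{nm}$ and
$$\Gamma(R,b,t):=\{(x,z)\in\Gamma:\|x\|\le R,\ \|z-b\|\le t\}.$$
Call $b$ *$R$-regular* if there is $t\in(0,1)$ such that, for all $p_1,\dots,p_k\in\Gamma(R,b,t)$, there exist matrices with
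$$V_i\in\mathcal V(p_i),\qquad\|V_i\|\le\frac1t,\qquad\|V_i-V_j\|\le\frac1t\|p_i-p_j\|^\gamma\qquad(1\le i,j\le k). \tag{11}$$
Let $B_R$ be the definable set of points that are not $R$-regular.

*Step 1: $B_R$ is null.* Otherwise, it contains an open ball $U$. By definable selection, there are definable mappings
$$p_i(b,t)=(x_i(b,t),z_i(b,t))\in\Gamma(R,b,t),\qquad(b,t)\in U\times(0,1),$$
such that (11) has no solution for any $(b,t)$. These mappings are bounded, and $z_i(b,t)\to b$ as $t\downarrow0$.

Stratify $D$ as in (O3). Fix $b\in U$ at which Lemma 4.1 applies to every coordinate of every $p_i$ and $p_i-p_j$. The boundaries of the preimages of strata under $x_i$ are definable null sets. By $(*)$, we may therefore also assume that, for all small $t$, each $x_i$ maps a neighborhood of $(b,t)$ into a single stratum.

Write $P_i:=\nabla_bx_i(b,t)$ and $T_i:=\nabla_bz_i(b,t)$. As $t\downarrow0$, Lemma 4.1 gives
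$$P_i=O(1),\qquad T_i\to I,\qquad\|P_i-P_j\|+\|T_i-T_j\|=O(\|p_i-p_j\|^\gamma). \tag{12}$$

The columns of $P_i$ are tangent to the stratum through $x_i$. Hence $P_i^\top u=0$ for all $u\in\mathcal N_D^{\lim}(x_i)$. For $\lambda\in\mathcal N_C(G(x_i)-z_i)$, the function
$$b'\mapsto\langle\lambda,G(x_i(b',t))-z_i(b',t)\rangle$$
attains its maximum over $U$ at $b$. Hence $P_i^\top\nabla G(x_i)^\top\lambda=T_i^\top\lambda$.

These two identities show that $V_i:=P_iT_i^{-1}$ belongs to $\mathcal V(p_i)$. By (12), $V_i=O(1)$ and $V_i-V_j=O(\|p_i-p_j\|^\gamma)$, with constants independent of $t$. Thus the $V_i$ solve (11) for small $t$, a contradiction.

*Step 2: construction of the field.* The sets $B_R$ increase with $R$. Their union $B$ over all real $R>0$ is definable, and it is null by Step 1. By (O1), its closure is null as well.

Fix $b\notin B$ and $R>0$, and take $t$ from the definition of $R$-regularity. Equip $\Gamma(R,b,t)$ with the metric $\|p-p'\|^\gamma$. By (11), the mapping
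$$p\mapsto\{V\in\mathcal V(p):\|V\|\le1/t\}$$
satisfies the hypotheses of Theorem 2.1. Hence $\mathcal V$ has a $\gamma$-Hölder selection on $\Gamma(R,b,t)$. Since $R$ is arbitrary, Lemma 2.6 applies to (10). ∎

Proposition 4.2 and Theorem 3.2 together give the main result.

**Theorem 4.3.** *Let $G$, $C$, and $D$ be definable in an o-minimal structure. For every $b$ outside a closed definable null set, the system (10) admits an exact constraint dissolving mapping that satisfies (8). If the structure is polynomially bounded and $G$ is $C^{1,1}$, this mapping can be chosen $C^{1,1}$, with $\mathcal R_{\mathcal A}$ locally Lipschitz.*

Neither the exceptional set nor the mapping depends on $f$. In the second case, the mapping has the regularity postulated in [22, Assumption 1.2].

## 5 Limits of smoothness

This section shows that the hypotheses and the smoothness in Theorem 4.3 cannot be improved. Each obstruction persists on an open set of right-hand sides.

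### 5.1 A convex set with dense corners

**Example 5.1.** Let $C\subset\mathbb R^2$ be the epigraph of a convex function on $\mathbb R$ that is nondifferentiable on a dense set. Let $D=\mathbb R$ and $G(x)=(0,x)$. The corners are dense in the boundary of $C$, so $\mathcal S_C=\mathbb R^2$ on the whole boundary. For every $b$, the line $G(\mathbb R)-b$ meets this boundary, and (1) fails there with $\lambda=e_1$. Thus (10) has no constraint dissolving mapping for any $b$. Convexity cannot replace definability.

### 5.2 A cusp with variable exponent

The next proof adapts an example, usually attributed to Parusiński, of a definable set with no Lipschitz stratification.

**Proposition 5.2.** *In every o-minimal structure that is not polynomially bounded, there are definable data with linear $G$ such that (10) has no $C^{1,1}$ constraint dissolving mapping for any $b\in(2,3)$.*

*Proof.* Take $G(x)=x_3$, $C=\{0\}$, and
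$$D:=\{x\in\mathbb R^3:0\le x_1\le1,\ 2\le x_3\le3,\ 0\le x_2\le x_1^{x_3}\}.$$
This set is definable by (O5). Suppose that $\mathcal A$ is such a mapping. By Lemma 2.5, the locally Lipschitz field $V(x):=\nabla_s\mathcal A_x(x,0)$ satisfies $V_3=1$ and $V\perp\mathcal N_D^{\lim}$ on the feasible set.

For $0<t<1$, the vectors $-e_1$, $-e_2$, and $(-bt^{b-1},1,-t^b\log t)$ are normals at $(0,0,b)$, $(t,0,b)$, and $(t,t^b,b)$, respectively. Hence
$$V_1(0,0,b)=0,\qquad V_2(t,0,b)=0,$$
$$V_2(t,t^b,b)-bt^{b-1}V_1(t,t^b,b)=t^b\log t.$$
By the first two equations and Lipschitz continuity, the left-hand side of the third is $O(t^b)$ as $t\downarrow0$. This is a contradiction. ∎

### 5.3 Copositive matrix completion

Equip the spaces $\mathbb S^k$ of symmetric matrices with the trace inner product. Let $C\subset\mathbb S^5$ be a closed convex cone of copositive matrices that contains all positive semidefinite matrices and all entrywise nonnegative matrices. The largest choice is the copositive cone, and the smallest is the dual of the doubly nonnegative cone. Both are semialgebraic. Consider
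$$G(X):=\begin{pmatrix}X&-M^\top T\\-TM&T\end{pmatrix}\in C,\qquad X\in D:=\mathbb S^3, \tag{13}$$
where $T\in\mathbb S^2$ is positive definite and $M$ lies in a sufficiently small neighborhood of
$$\begin{pmatrix}-1&2&2\\2&-1&2\end{pmatrix}.$$
For every small $b\in\mathbb S^5$, the mapping $G-b$ has the same form after a translation of $X$. So (13) describes an open set of right-hand sides.

Put $X_0:=M^\top TM$. For $\zeta=(y,v)\in\mathbb R^3\times\mathbb R^2$,
$$\zeta^\top G(X)\zeta=y^\top(X-X_0)y+(v-My)^\top T(v-My). \tag{14}$$
Let $n_1,n_2,n_3$ be the unit vectors of $\mathbb R^3$, and let $n_4^\top,n_5^\top$ be the rows of $M$. The cone
$$\Pi:=\{y:n_i^\top y\ge0,\ i=1,\dots,5\}$$
has nonempty interior and five facets. Indeed, for the displayed matrix, each of the points $(0,1,1)$, $(1,0,1)$, $(1,1,0)$, $(4,1,1)$, $(1,4,1)$ satisfies one inequality with equality and the others strictly. Nearby $M$ have nearby points with the same property. We may also assume that $n_5$ has no zero entry.

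The obstruction below reflects the fact that pentagons have projective invariants, in the spirit of Whitney's cross-ratio example [20]. It does not depend on the particular axioms in Definition 2.2.

**Theorem 5.3.** *For the system (13), let $\mathcal A_x$ be a $C^1$ mapping with $\mathcal A_x(X,G(X))=X$ on $\mathcal F$. Suppose that, for every linear $f$ and every M-stationary point $X$ of (P), the pair $(X,G(X))$ is M-stationary for (Q). Then*
$$V(X):=\nabla_s\mathcal A_x(X,G(X))$$
*is not differentiable at $X_0$ relative to $\mathcal F$. In particular, (13) has no twice differentiable constraint dissolving mapping.*

*Proof.* Every constraint dissolving mapping satisfies the hypotheses, by (3). It therefore suffices to prove the first assertion. Call $\zeta=(y,v)$ a *zero* of $X\in\mathcal F$ if $\zeta\ge0$, $y\ne0$, and $\zeta^\top G(X)\zeta=0$.

*Step 1: every zero satisfies*
$$y^\top V(X)[E]\,y=\zeta^\top E\zeta\qquad\forall\,E\in\mathbb S^5. \tag{15}$$
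The convex set $\mathcal F$ contains every $X\succeq X_0$, so its interior is dense in it. Differentiating $\mathcal A_x(X,G(X))=X$ and using continuity gives
$$\nabla_x\mathcal A_x+V\nabla G=I\quad\text{on }\mathcal F. \tag{16}$$
The point $X$ is M-stationary for $f=\langle yy^\top,\cdot\rangle$, with multiplier $-\zeta\zeta^\top$. Stationarity for (Q) thus gives
$$(\nabla_x\mathcal A_x)^*[yy^\top]=0,\qquad\Lambda:=V(X)^*[yy^\top]\in-\mathcal N_C(G(X)),$$
where $*$ denotes the adjoint. Hence $\Lambda$ is positive semidefinite, entrywise nonnegative, and orthogonal to $G(X)$. By (16), its leading block is $yy^\top$. It follows that
$$\Lambda=\hat\zeta\hat\zeta^\top+\begin{pmatrix}0&0\\0&\Theta\end{pmatrix},\qquad\hat\zeta=(y,\hat v),\quad\hat v\ge0,\quad\Theta\succeq0.$$
Both terms in $0=\hat\zeta^\top G(X)\hat\zeta+\langle T,\Theta\rangle$ are nonnegative. So $\Theta=0$, and both $v$ and $\hat v$ minimize (14) over $\mathbb R^2_+$ for the given $y$. Strict convexity gives $\hat v=v$. Thus $\Lambda=\zeta\zeta^\top$, which is (15).

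*Step 2: the form of the derivative.* Let $e:=(1,1,1)^\top$, and define $E\in\mathbb S^5$ by
$$\zeta^\top E\zeta=2(e^\top y)\,\big(T(v-My)\big)_1.$$
For $0\ne y\in\Pi$, the vector $(y,My)$ is a zero of $X_0$ at which this form vanishes. Since $\Pi$ has nonempty interior, (15) gives $V(X_0)[E]=0$. Suppose, for a contradiction, that
$$V(X)[E]=L(X-X_0)+o(\|X-X_0\|)\qquad(X\in\mathcal F)$$
for a linear mapping $L:\mathbb S^3\to\mathbb S^3$.

If $0\ne y\in\Pi$ and $g^\top y=0$, then $(y,My)$ is a zero of $X_0+tgg^\top$ for every $t>0$. By (15), the polynomial $P(g,y):=y^\top L(gg^\top)y$ vanishes at all such pairs.

Division with respect to $g_1$ gives $y_1^2P=(g^\top y)P_1+P_2$, where the polynomial $P_2$ does not involve $g_1$. For $y$ in the interior of $\Pi$ and any $g_2,g_3$, we can choose $g_1$ with $g^\top y=0$. Hence $P_2\equiv0$. The irreducible polynomial $g^\top y$ therefore divides $P$, and the quotient is a bilinear form $g^\top Ny$. Since the matrices $gg^\top$ span $\mathbb S^3$,
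$$y^\top L(Y)y=y^\top YNy\qquad\forall\,Y\in\mathbb S^3,\ y\in\mathbb R^3.$$

*Step 3: the five facets.* Let $y$ lie in the relative interior of the $i$th facet of $\Pi$, and put $Y_i:=n_ie^\top+en_i^\top$. Then $e^\top y>0$ and
$$y^\top L(Y_i)y=(e^\top y)\,n_i^\top Ny. \tag{17}$$

For $i\le3$, the matrix $Y_i$ is nonnegative. So $X_0+tY_i$ is feasible for $t>0$ and has the zero $(y,My)$. By (15) and (17), $n_i^\top Ny=0$.

For $i=3+j$ with $j\in\{1,2\}$, let $e_j$ be the $j$th unit vector of $\mathbb R^2$, and put
$$M_t:=M+tT^{-1}e_je^\top,\qquad X_t:=M_t^\top TM_t=X_0+tY_i+O(t^2).$$
For every $\zeta'=(y',v')$,
$$\zeta'^\top G(X_t)\zeta'=(v'-M_ty')^\top T(v'-M_ty')+2t\,v'_j\,e^\top y'.$$
For $t>0$, the matrix $G(X_t)$ is thus the sum of a positive semidefinite matrix and a nonnegative one, so $X_t\in\mathcal F$.

Let $y_t$ be the projection of $y$ onto the plane $\{y':(M_ty')_j=0\}$. Then $y_t\to y$ as $t\downarrow0$. For small $t$, the vector $\zeta_t:=(y_t,M_ty_t)$ is nonnegative and is a zero of $X_t$. Since $T(M_t-M)y_t=t(e^\top y_t)e_j$, we have
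$$\zeta_t^\top E\zeta_t=\begin{cases}2t(e^\top y_t)^2,&j=1,\\0,&j=2.\end{cases}$$
Divide (15) by $t$, let $t\downarrow0$, and use (17). This gives $n_5^\top Ny=0$ for $i=5$, whereas
$$n_4^\top Ny=2e^\top y>0\qquad\text{for }i=4. \tag{18}$$

The relative interior of the $i$th facet spans $n_i^\perp$. Hence $n_1,n_2,n_3,n_5$ are eigenvectors of $N^\top$. The first three make $N$ diagonal. Since $n_5$ has no zero entry, $N$ is a multiple of the identity. But then $n_4^\top Ny=0$ on the fourth facet, contradicting (18). ∎

For the two semialgebraic cones above, Theorem 4.3 provides an exact $C^{1,1}$ mapping for almost all of these right-hand sides. No choice of $C^1$ projective mappings in the formula of [8] can produce one, since that formula makes $V$ continuously differentiable along $\mathcal F$.

## 6 Conclusion

For the slack formulation of (P), stable nondegeneracy is necessary and sufficient for a constraint dissolving mapping to exist. Hölder continuity of the multiplier field with exponent above $1/2$ guarantees an exact one. Every definable system meets this condition for almost every right-hand side. For smooth $G$, generic $C^{1,1}$ regularity holds precisely in the polynomially bounded structures, and generic $C^2$ regularity already fails in copositive programming. The general construction relies on a selection theorem and gives no bound on the cost of evaluating the mapping. Finding inexpensive formulas for particular sets without projective mappings remains a separate problem.

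## Appendix A. Proof of Lemma 2.7

Put $d:=n+m$ and $p:=(x,z)$. For $r>0$, let
$$U(p,r):=\int V(p')\,r^{-d}\rho\big((p'-p)/r\big)\,dp'.$$
This function is smooth, and $W(p)=U(p,\|z\|^q)$ for $z\ne0$. We work on a bounded set and let $\omega$ be a modulus of continuity of $V$ on a sufficiently large ball.

Every derivative of the kernel of order $j\ge1$ with respect to $(p,r)$ is supported in $\|p'-p\|\le r$, has integral zero, and has $L^1$ norm $O(r^{-j})$. Subtracting the constant $V(p)$ under the integral gives
$$\|U(p,r)-V(p)\|\le\omega(r),\qquad\|\nabla^jU(p,r)\|=O(\omega(r)r^{-j}).$$
The function $r=\|z\|^q$ has bounded gradient for $z\ne0$. Hence, for $z\ne0$,
$$\nabla Z=[\,0\ \ W\,]+O\big(\|z\|^{1-q}\omega(\|z\|^q)\big).$$
If $q=1$, the error term is $O(\omega(\|z\|))$. If $V$ is locally $(1/q)$-Hölder, then $\omega(\|z\|^q)=O(\|z\|)$, and the error term is $O(\|z\|^{2-q})$. In both cases it tends to zero with $z$.

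The mapping $W$ is continuous and $W(x,0)=V(x,0)$. So $Z=Wz$ is differentiable at $(x,0)$, with Jacobian $[\,0\ \ V(x,0)\,]$. This proves (i) and (ii).

For (iii), we have $\omega(r)=O(r)$, and the Hessian of $\|z\|$ is $O(1/\|z\|)$. Thus $\nabla W=O(1)$ and $\nabla^2W=O(1/\|z\|)$, so $\nabla^2Z$ is bounded off $\{z=0\}$. A segment not contained in $\{z=0\}$ meets this subspace at most once. The continuous mapping $\nabla Z$ is therefore Lipschitz along all such segments in a given ball, with a common constant. By continuity, it is Lipschitz on the ball. ∎
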